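# H¹ Is the Critical Regularity of a Learned Gain for the Dwell Time of Dynamic Event-Triggered Control of Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which learned gains give the dynamic event trigger a dwell time independent of the initial conditions, for a 1-D reaction-diffusion PDE with Robin actuation. Existing proofs use two derivatives of the gain. We show that one derivative is critical. Every $H^1$ gain has such a dwell time, whatever the admissible trigger parameters. Conversely, a gain that has one lies in $H^1$ if the trigger reads no boundary values. In general it is locally $H^1$, with at most a logarithmic loss at the ends, and the exponent of the logarithm is optimal when the uncontrolled end is measured.

Let $R$ bound the ratio of the initial state norm to the initial threshold. For a piecewise $H^1$ gain with jumps, such as a ReLU kernel produces, the shortest inter-event time is asymptotic to an explicit multiple of $R^{-4}$. The worst-case number of events on a fixed horizon has order $R^{1/2}$, and these bursts occur only in the initial transient. We also find the exact $L^2$ and $H^1$ accuracy thresholds for a dwell time common to all approximations, leaving aside the cases of equality. For a $C^2$ reaction coefficient and a stable target, this gives an exponentially stabilizing design that uses no derivative of the learned gain.

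## I. INTRODUCTION

In event-triggered control (ETC), the actuator holds its value until a triggering rule requests a new one. The requests must be separated in time. A standard guarantee is a *uniform dwell time*, a positive lower bound on the inter-event times that does not depend on the initial conditions; see [2] for related notions. Dynamic triggers [3] provide this guarantee for backstepping control of reaction-diffusion PDEs [4]–[6]. The proofs differentiate the holding error and integrate by parts twice. They therefore need two derivatives of the gain, and these derivatives enter the trigger parameters.

Neural operators (NOs) can approximate backstepping kernels [7] and gains [8]. Yuan, Wang and Diagne [1] combine a DeepONet kernel with the dynamic trigger. Their parameters involve second derivatives of the learned gain, hence third derivatives of the learned kernel. Their accuracy measure does not control these derivatives, which need not exist for common activation functions. Their later design [9] enforces a dwell time with a timer, and its analysis again uses second derivatives of the gain. Once the gain comes from a network, its smoothness is a design choice. **Which gains have a uniform dwell time, and in which norm should they be learned?**

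The closest results we know concern other rules. Static rules that compare the holding error with a state norm have a dwell time for compact feedback operators [10]. Modal truncation of the gain yields sampled-data and event-triggered designs in [11], [12]. Dwell-time results and obstructions for abstract observer-based loops are given in [13]. To our knowledge, no necessary condition on the gain is known for the dynamic trigger. This trigger sees the state only through a time integral, and along the heat flow the integral of the squared $L^2$ norm is one derivative weaker than the norm itself.

We turn this observation into the following results, for any bounded reaction coefficient and positive Robin coefficient.

- An $H^1$ gain suffices, without any tuning. This regularity is also necessary, up to a logarithmic loss at the ends when the trigger has boundary sensors (Theorem 1).
- For piecewise $H^1$ gains with jumps, we find the size and the time scale of the initial burst of events (Theorem 2).
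- We find the $L^2$ and $H^1$ accuracies at which a dwell time common to all networks is lost (Theorem 3).

Theorem 4 adds exponential stability for a $C^2$ coefficient, a stable target and a small $L^2$ gain error.

Section II states the problem. Section III reduces the loop to the heat flow on short time windows, and Section IV derives a dwell-time criterion. Section V contains the main results and their proofs. Section VI gives analytical examples, and Section VII concludes.

**Notation:** We write $u[t]=u(\cdot,t)$. The norm and inner product of $L^2=L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. On $H^1$ we use the equivalent norm $\|f\|_1^2=\|f'\|^2+qf(1)^2$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the plant, the trigger parameters and an upper bound for the $L^2$ norm of the gain.

## II. PROBLEM FORMULATION AND EVENT-TRIGGERED CONTROL DESIGN

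### A. Problem statement

The plant is
$$u_t=\varepsilon u_{xx}+\lambda(x)u,\qquad u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),\tag{1}$$
with $u[0]\in L^2$. Solutions are weak solutions in $C([0,T];L^2)\cap L^2(0,T;H^1)$. The backstepping kernel solves
$$k_{xx}-k_{yy}=\frac{\lambda(y)}{\varepsilon}k,\qquad k_y(x,0)=0,\qquad k(x,x)=-\frac1{2\varepsilon}\int_0^x\lambda,\tag{2}$$
and the exact gain is
$$K(y)=\wp k(1,y)+k_x(1,y),\qquad \wp=q-\frac1{2\varepsilon}\int_0^1\lambda.\tag{3}$$
In [1], the learned gain $\hat K$ is obtained by inserting a DeepONet kernel $\hat k$ into (3). Here $\hat K$ may be any element of $L^2$.

### B. The dynamic trigger

With $t_0=0$, set
$$U_{NO}(t)=\langle\hat K,u[t]\rangle,\qquad U(t)=U_{NO}(t_j)\ \text{ on }[t_j,t_{j+1}),\qquad d=U_{NO}-U.\tag{4}$$
We use the trigger of [1], writing $M=-m$ for its dynamic variable:
$$t_{j+1}=\inf\{t>t_j:\ d(t)^2\ge\xi M(t)\},\tag{5}$$
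$$\dot M=-\eta M-\lambda_dd^2+Q(u[t]),\qquad Q(f)=\kappa_1\|f\|^2+\kappa_2f(1)^2+\kappa_3f(0)^2.\tag{6}$$
Here $M(0)>0$ and $\inf\emptyset=\infty$.

**Assumption 1.** We have $\lambda\in L^\infty(0,1)$, $\ \varepsilon,q,\xi,\eta,\lambda_d,\kappa_1>0$ and $\kappa_2,\kappa_3\ge0$.

This assumption is in force throughout. The design in [1] further requires
$$\xi\kappa_1\ge8\|\varepsilon\hat K''+\varepsilon\hat K(1)\hat K+\lambda\hat K\|^2,$$
together with lower bounds on $\kappa_2$ and $\kappa_3$ that involve $\hat K'(1)$ and $\hat K'(0)$. We impose none of these conditions.

A gain has a *uniform dwell time* if $\inf(t_{j+1}-t_j)>0$, where the infimum runs over $j$, $u[0]\in L^2$ and $M(0)>0$. A dwell time is *common* to a family of gains if the infimum also runs over the family.

## III. SHORT-TIME ANALYSIS OF THE CLOSED LOOP

Let $A=-\varepsilon\partial_{xx}$ with the homogeneous boundary conditions of (1), and let $S(t)=e^{-tA}$. The orthonormal eigenfunctions are $\phi_i=c_i\cos(\zeta_ix)$, $i\ge0$, with $1\le c_i\le\sqrt2$ and $i\pi<\zeta_i<i\pi+\pi/2$. The eigenvalues are $\mu_i=\varepsilon\zeta_i^2$. With $f_i=\langle f,\phi_i\rangle$, we have $f\in H^1$ exactly when $\sum\mu_if_i^2<\infty$, and this sum then equals $\varepsilon\|f\|_1^2$.

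The kernel $G$ of $S(r)$ satisfies the classical estimate
$$|G(x,y,r)|+\sqrt r\,|G_y(x,y,r)|\le Cr^{-1/2}e^{-c(x-y)^2/r},\qquad 0<r\le1.\tag{7}$$
It follows from the method of images for the Neumann kernel $G_N$, the comparison $0\le G\le G_N$, and the identity
$$G(x,y,r)=G_N(x,y,r)-\varepsilon q\int_0^rG(x,1,r-s)G_N(1,y,s)\,ds.$$

For $0<t\le1$, define
$$\Gamma_t(f)=\int_0^tQ(S(r)f)\,dr.$$
Since $\|S(r)f\|$ is nonincreasing and $\|S(r)f\|_\infty\le Cr^{-1/4}\|f\|$,
$$\|S(r)f\|^2\le\frac{\Gamma_t(f)}{\kappa_1\min\{r,t\}}\quad(r>0),\qquad \Gamma_t(f)\le C\sqrt t\,\|f\|^2.\tag{8}$$
If $\varphi$ is supported in $[\ell,1-\ell]$, then, with $\delta=\ell^{-2}e^{-c_0\ell^2/t}$ and a fixed $c_0>0$,
$$\Gamma_t(\varphi)\le t(\kappa_1+C\delta^2)\|\varphi\|^2,\qquad \Gamma_t(\varphi')\le\Big(\frac{\kappa_1}{2\varepsilon}+Ct\delta^2\Big)\|\varphi\|^2,\tag{9}$$
where $\varphi$ is smooth in the second inequality. Indeed, (7) bounds the boundary values by $C\delta\|\varphi\|$. Moreover, $(A^{-1}\varphi')'=-\varphi/\varepsilon$, so
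$$\int_0^\infty\|S(r)\varphi'\|^2dr=\tfrac12\langle A^{-1}\varphi',\varphi'\rangle=\frac{\|\varphi\|^2}{2\varepsilon}.$$

**Lemma 1.** The closed-loop solution exists for all $t\ge0$, and the events do not accumulate. With $\beta=\eta+\xi\lambda_d$ and $\rho=\|u\|^2/M$, we have, for $s\le t$,
$$e^{-\beta(t-s)}\Big(M(s)+\int_s^tQ(u)\Big)\le M(t)\le M(s)+\int_s^tQ(u),\tag{10}$$
$$\rho(t)\le\max\{\rho(0),C\},\qquad \rho(t)\le C(1+1/t).\tag{11}$$

*Proof.* Between events, $d$ and $M$ are continuous, and $d(t_j)=0$. Inductively, $t_{j+1}>t_j$ and $d^2\le\xi M$. Hence $Q(u)-\beta M\le\dot M\le Q(u)$, which gives (10) and keeps $M$ positive.

Since $U=U_{NO}-d$, we have $U^2\le C(\|u\|^2+M)$. The energy identity for (1) therefore gives
$$\frac d{dt}\|u\|^2+\varepsilon\|u\|_1^2\le C(\|u\|^2+M).$$
As $Q(u)\le C\|u\|_1^2$, Gronwall's inequality for $\|u\|^2+cM$ bounds $\|u\|$, $M$ and $U$ on bounded time intervals.

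If $t_j\to T<\infty$, then $u$ extends continuously to $T$ in $L^2$, so the increments of $U_{NO}$ between events tend to zero. But their modulus is at least $(\xi e^{-\beta T}M(0))^{1/2}$, a contradiction.

Finally, the differential inequalities above give $\dot\rho\le C+C\rho-\kappa_1\rho^2$, which implies (11). ∎

The next lemma holds however many events occur in the window.

**Lemma 2.** Let $0<h\le1$, $t=s+h$ and $f=u[s]$. Then
$$\|u[t]-S(h)f\|\le Ch^{1/8}\sqrt{M(t)},\qquad \Big|\sqrt{M(s)+\Gamma_h(f)}-\sqrt{M(t)}\Big|\le Ch^{1/4}\sqrt{M(t)}.\tag{12}$$

*Proof.* By (10), $\int_s^t(\|u\|^2+U^2)\le CM(t)$. The difference $p[r]=u[r]-S(r-s)f$ starts from zero and satisfies
$$\tfrac12\frac d{dr}\|p\|^2+\varepsilon\|p\|_1^2=\varepsilon Up(1)+\langle\lambda u,p\rangle\le C(|U|+\|u\|)\|p\|_\infty.$$
Using $\|p\|_\infty\le C\|p\|_1$, we first obtain
$$\sup_{[s,t]}\|p\|^2+\int_s^t\|p\|_1^2\le CM(t).$$
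Agmon's inequality $\|p\|_\infty^2\le C\|p\|\|p\|_1$ then gives $\int_s^t\|p\|_\infty^2\le Ch^{1/2}M(t)$. Inserting this into the energy inequality yields $\|p[t]\|^2\le Ch^{1/4}M(t)$. Also $\int_s^tQ(p)\le Ch^{1/2}M(t)$, so Minkowski's inequality and (10) give the second estimate. ∎

At every event,
$$|U_{NO}(t_{j+1})-U_{NO}(t_j)|=\sqrt{\xi M(t_{j+1})}.\tag{13}$$
If $(0,t]$ contains at most $n$ events, then $d^2\le\xi M$ and (10) give
$$|U_{NO}(t)-U_{NO}(0)|\le(n+1)\sqrt{\xi e^{\beta t}M(t)}.\tag{14}$$
Put $\gamma(t)=\|(I-S(t))\hat K\|$, which tends to zero as $t\to0$. By (10), (12) and (13), every gap $\Delta=t_{j+1}-t_j\le1$ satisfies
$$\sqrt\xi\le\gamma(\Delta)\sqrt{e^{\beta\Delta}\rho(t_j)}+C\Delta^{1/8}.\tag{15}$$

## IV. A DWELL-TIME CRITERION

For $0<t\le1$, define the possibly infinite seminorm
$$\omega_{\hat K}(t)=\sup_{f\ne0}\frac{|\langle\hat K,(I-S(t))f\rangle|}{\sqrt{\Gamma_t(f)}}.\tag{16}$$
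It compares the motion of the control signal with the growth of the threshold.

**Lemma 3.** Let $\mathcal F$ be a bounded subset of $L^2$, and let $\omega_0=\limsup_{t\to0}\sup_{\hat K\in\mathcal F}\omega_{\hat K}(t)$.

1. If $\omega_0^2<\xi$, then $\mathcal F$ has a common uniform dwell time.
2. Suppose that, for some $h>0$, no solution with gain in $\mathcal F$ has more than $n$ events in $(0,h]$. Then $\omega_0\le(n+1)\sqrt\xi$. In particular, there is no common uniform dwell time if $\omega_0^2>\xi$.

*Proof.* For a gap $\Delta\le1$, apply (12) with $s=t_j$ and use (13). This gives
$$\sqrt\xi\le(1+C\Delta^{1/4})\,\omega_{\hat K}(\Delta)+C\Delta^{1/8}.$$
If $\omega_0^2<\xi$, this fails for all small $\Delta$.

For the second claim, start from $u[0]=f$. By (12) and (14), for small $t$,
$$|\langle\hat K,(I-S(t))f\rangle|\le\frac{(n+1)\sqrt{\xi e^{\beta t}}+Ct^{1/8}}{1-Ct^{1/4}}\sqrt{M(0)+\Gamma_t(f)}.$$
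Let $M(0)\to0$, take the suprema, and then let $t\to0$. ∎

**Lemma 4.** We have
$$\omega_{\hat K}(t)^2\le\frac2{\kappa_1}\sum_i\mu_i\tanh(\mu_it/2)\,\hat K_i^2,\tag{17}$$
with equality if $\kappa_2=\kappa_3=0$. Consequently, if $\hat K\in H^1$, then $\omega_{\hat K}(t)^2\le2\varepsilon\|\hat K\|_1^2/\kappa_1$ and $\omega_{\hat K}(t)\to0$ as $t\to0$.

*Proof.* We have $\Gamma_t(f)\ge\kappa_1\sum f_i^2(1-e^{-2\mu_it})/(2\mu_i)$, with equality if $\kappa_2=\kappa_3=0$. The Cauchy–Schwarz inequality is sharp and gives (17). The limit follows by dominated convergence. ∎

## V. MAIN RESULTS

**Theorem 1.** Under Assumption 1, the loop (1), (4)–(6) with $\hat K\in L^2$ has the following properties.

1. There is no Zeno behavior. For every $T>0$, the gaps $t_{j+1}-t_j$ with $t_j\ge T$ have a positive lower bound independent of the initial conditions.
2. If $\hat K\in H^1$, there is a uniform dwell time.
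3. Conversely, suppose that the number of events in some interval $(0,h]$ is bounded over all initial conditions, as it is under a uniform dwell time. If $\kappa_2=\kappa_3=0$, then $\hat K\in H^1$. In general, $\hat K\in H^1_{\rm loc}(0,1)$ and
$$\int_\ell^{2\ell}|\hat K'|^2+\int_{1-2\ell}^{1-\ell}|\hat K'|^2=O\big(\log(1/\ell)\big)\qquad(\ell\to0).\tag{18}$$
In particular, $\hat K\in W^{1,p}(0,1)$ for all $1\le p<2$, and $\hat K$ is continuous.
4. If $\kappa_3>0$ and $0\le a<1$, there is a gain with a uniform dwell time for which the left side of (18) is not $O(\log^a(1/\ell))$.

Thus a piecewise $H^1$ gain has a uniform dwell time if and only if it is continuous. To describe the failure, consider initial conditions with
$$\|u[0]\|\le R\sqrt{\xi M(0)}.\tag{19}$$
Over these initial conditions, let $\tau(R)$ be the infimum of the inter-event times, and let $\mathcal N_T(R)$ be the largest number of events in $(0,T]$.

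**Theorem 2.** Let $\hat K$ be piecewise $H^1$, with finitely many jumps $J_i$ at interior points $x_i$, and let $J^2=\sum J_i^2>0$. Then, as $R\to\infty$,
$$\tau(R)\sim\frac{\pi}{(2-\sqrt2)^2\,\varepsilon J^4R^4},\qquad c\sqrt R\le\mathcal N_T(R)\le C\sqrt R.\tag{20}$$
Here $T>0$ is fixed, and $c,C$ may depend on $\hat K$ and $T$.

**Theorem 3.** Fix the trigger parameters, a reference gain $K\in L^2$ and $\iota>0$.

1. Suppose that $\iota R$ is not an integer, and let $n=\lfloor\iota R\rfloor$. Over all gains with $\|\hat K-K\|\le\iota$ and all initial conditions satisfying (19),
$$\inf(t_{j+n+1}-t_j)>0,\qquad \inf t_n=0.$$
The second equality already holds for smooth errors $\hat K-K$. In particular, these loops have a common dwell time if $\iota R<1$, and none if $\iota R>1$.
2. Suppose that $K\in H^1$. The gains with $\|\hat K-K\|_1\le\iota$ have a common uniform dwell time if $2\varepsilon\iota^2<\xi\kappa_1$, and none if $2\varepsilon\iota^2>\xi\kappa_1$.

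The critical values of $M(0)$ and $\kappa_1$ are therefore set by the learning error alone.

**Theorem 4.** Let $\lambda\in C^2([0,1])$ and $\wp>0$, and let $K$ be the exact gain. There are $\iota^*>0$, depending only on the plant, and $\lambda_d^*$, depending only on the plant and $\kappa_1,\kappa_2,\kappa_3$, with the following property. If $\|\hat K-K\|\le\iota\le\iota^*$ and $\lambda_d\ge\lambda_d^*$, then
$$\|u[t]\|^2+M(t)\le Ce^{-\sigma t}\big(\|u[0]\|^2+M(0)\big),$$
with $C,\sigma>0$ independent of $\hat K$. If also $M(0)=\vartheta\|u[0]\|^2$ for a fixed $\vartheta>\iota^2/\xi$, then there is a dwell time common to all these gains and all $u[0]\ne0$.

### A. Proof of properties 1–3 of Theorem 1

Property 1 follows from Lemma 1, (11) and (15). Property 2 follows from Lemmas 3 and 4.

Under the hypothesis of property 3, Lemma 3 gives $B<\infty$ such that $\omega_{\hat K}(t)\le B$ for all small $t$. If $\kappa_2=\kappa_3=0$, equality in (17) gives $\sum\mu_i\hat K_i^2<\infty$, so $\hat K\in H^1$.

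In general, put $v_t=(I-S(t))\hat K$, so that $|\langle v_t,f\rangle|\le B\sqrt{\Gamma_t(f)}$. For small $\ell$, let
$$I_\ell=(\ell,1-\ell),\qquad t_\ell=\frac{c_0\ell^2}{2\log(1/\ell)}.$$
For $t\le t_\ell$ we have $\delta\le1$ in (9). Testing $v_t$ against $\varphi$ and $\varphi'$, with $\varphi\in C_c^\infty(I_\ell)$, gives
$$\|v_t\|_{L^2(I_\ell)}\le CB\sqrt t,\qquad \|v_t'\|_{L^2(I_\ell)}\le CB.$$
Decompose $\hat K=P+E$, where
$$P=\frac1{t_\ell}\int_0^{t_\ell}S(r)\hat K\,dr,\qquad E=\frac1{t_\ell}\int_0^{t_\ell}v_r\,dr.$$
Since $AP=v_{t_\ell}/t_\ell$, we obtain
$$\|P''\|_{L^2(I_\ell)}\le CB\,\frac{\sqrt{\log(1/\ell)}}{\ell},\qquad \|E'\|_{L^2(I_\ell)}\le CB.$$
Hence $\hat K\in H^1(I_\ell)$. For fixed $\ell$, its norm there is at most a constant times $B+\|\hat K\|$.

By Poincaré's inequality applied to $P'$, the function $\hat K'$ lies within $CB\sqrt{\log(1/\ell)}$ of a constant in $L^2(\ell,4\ell)$. If $m_\ell$ is the mean of $\hat K'$ on $(\ell,2\ell)$, it follows that
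$$|m_\ell-m_{2\ell}|\le CB\sqrt{\log(1/\ell)/\ell}.$$
Summing over dyadic scales up to a fixed one gives $|m_\ell|\le C(B+\|\hat K\|)\sqrt{\log(1/\ell)/\ell}$. Therefore
$$\|\hat K'\|_{L^2(\ell,2\ell)}\le C(B+\|\hat K\|)\sqrt{\log(1/\ell)}.\tag{21}$$
The constant depends on the range of $t$ on which $\omega_{\hat K}\le B$, but not on $\hat K$. The same argument applies at $x=1$, which proves (18). Hölder's inequality on each dyadic interval then gives $\hat K\in W^{1,p}$ for $p<2$. ∎

### B. Proof of property 4 of Theorem 1

Let $X$ be the space of $g\in L^2$ such that $\omega_g$ is bounded on $(0,1]$ and tends to zero at $0$. Give it the norm $\|g\|_X=\|g\|+\sup_{t\le1}\omega_g(t)$. It is a Banach space, because each $\omega_g(t)$ is lower semicontinuous in $g\in L^2$. By Lemma 3, every element of $X$ has a uniform dwell time.

Fix $b\in(a,1)$. For small $r$, put $g_r=G(0,\cdot,r)$ and $\theta=\log^{-b}(1/r)$. By Lemma 4, $g_r\in X$. We claim that
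$$\|g_r\|_X\le Cr^{-3/4}\theta^{1/2}.\tag{22}$$
The $L^2$ norm is $O(r^{-1/4})$, so only $\omega_{g_r}$ needs an estimate.

Fix $t\le1$ and $f$ with $\Gamma_t(f)=1$. The function $y(z)=(S(z)f)(0)$ is analytic for $\operatorname{Re}z>0$, and $\langle g_r,(I-S(t))f\rangle=y(r)-y(r+t)$. The eigenfunction expansion and (8) give
$$|y(z)|+x|y'(z)|\le Cx^{-1/4}\min\{x,t\}^{-1/2},\qquad x=\operatorname{Re}z.$$
If $t\le\theta r$, this yields $|y(r)-y(r+t)|\le Cr^{-5/4}t^{1/2}\le Cr^{-3/4}\theta^{1/2}$.

Suppose now that $t>\theta r$. Let $z_0\in\{r,r+t\}$ and $s=\theta z_0/2$, so that $s\le t$. On $\operatorname{Re}z\ge s/4$ we have $|y|\le Cs^{-3/4}$. On $I=[s/2,s]$ we have $\|y\|_{L^2(I)}\le\kappa_3^{-1/2}$ and $\|y'\|_{L^2(I)}\le Cs^{-5/4}$. Agmon's inequality gives $\max_I|y|\le Cs^{-5/8}$.

We use the two-constants theorem [14]: if a bounded analytic function has modulus at most $m_1$ on a boundary set of harmonic measure $\varpi$, and at most $m_2\ge m_1$ everywhere, then its modulus at the base point is at most $m_1^{\varpi}m_2^{1-\varpi}$.

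In $\{\operatorname{Re}z>s/4\}\setminus I$, the harmonic measure of $I$ at $z_0$ is at least $cs/z_0=c\theta/2$. To see this, rescale to $s=1$ and compare with the Green potential of Lebesgue measure on $I$ in the half-plane. That potential is bounded and decays like $1/z_0$. Taking $c$ small and using $z_0\ge r$, we obtain
$$|y(z_0)|\le Cs^{-3/4+c\theta}\le C(\theta r)^{-3/4}\exp\big(-c\log^{1-b}(1/r)\big)\le Cr^{-3/4}\theta^{1/2}.$$
This proves (22).

Next, $g_r(0)=\sum\phi_i(0)^2e^{-\mu_ir}\ge cr^{-1/2}$. By (7), $g_r$ drops by at least $cr^{-1/2}$ between $c_1\sqrt r$ and $C_1\sqrt r$, for suitable fixed $c_1,C_1$. Hence $\|g_r'\|_{L^2(\ell,2\ell)}\ge cr^{-3/4}$ for some $\ell$ comparable to $\sqrt r$.

The seminorms
$$g\mapsto\log^{-a/2}(1/\ell)\,\|g'\|_{L^2(\ell,2\ell)},\qquad \ell\text{ small},$$
are each continuous on $X$ by (21). By (22) and $b>a$, they are not uniformly bounded on its unit ball. The Banach–Steinhaus theorem gives an element of $X$ on which they are unbounded. ∎

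### C. Proof of Theorem 2

Constants in this proof may depend on $\hat K$ and $T$. Write $\hat K$ as an $H^1$ function plus a piecewise smooth function with compact support in $(0,1)$. The first part contributes $O(\sqrt t)$ to $(I-S(t))\hat K$.

The whole-line heat flow of the second part satisfies the boundary conditions up to $O(e^{-c/t})$. By the energy estimate, it differs from the flow $S(t)$ by $O(e^{-c/t})$. Thus, in $L^2$,
$$(I-S(t))\hat K=\sum_i\frac{J_i}2\operatorname{sgn}(x-x_i)\operatorname{erfc}\frac{|x-x_i|}{2\sqrt{\varepsilon t}}+O(\sqrt t).\tag{23}$$
Since $\int_0^\infty\operatorname{erfc}^2=(2-\sqrt2)/\sqrt\pi$, we get
$$\gamma(t)^2\sim(2-\sqrt2)J^2\sqrt{\varepsilon t/\pi}.$$

*Shortest gap.* Let $\tau_*$ be the expression for $\tau(R)$ in (20), so that $R\gamma(\tau_*)\to1$. For large $R$, (11) gives $\rho\le\xi R^2$ at all times. Then (15) yields $\tau(R)\ge(1-o(1))\tau_*$.

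Conversely, fix $\alpha>1$ and let $t=\alpha\tau_*$. Restrict $(I-S(t))\hat K$ to a fixed compact subinterval of $(0,1)$ that contains all jumps in its interior. Let $u[0]=f$ be this restriction, scaled so that equality holds in (19). By (23),
$$\langle\hat K,(I-S(t))f\rangle=(\alpha^{1/4}+o(1))\sqrt{\xi M(0)}.$$
By (9), $\Gamma_t(f)=O(R^{-2})M(0)$. Lemma 2 now contradicts (14) with $n=0$ for large $R$. Hence $t_1\le\alpha\tau_*$.

*Upper bound on the count.* Put $f=u[0]$ and
$$F(t)=\langle\hat K,S(t)f\rangle,\qquad W(t)=\sqrt{M(0)+\Gamma_t(f)}.$$
Fix $h\le\min\{T,1\}$ sufficiently small. By Lemma 2 with $s=0$ and by (13), we have $\sqrt{M(h)}\le2W(h)$ and
$$|F(t_{j+1})-F(t_j)|\ge cW(t_{j+1})\qquad\text{whenever }t_{j+1}\le h.$$
As $W$ is nondecreasing, $(0,h]$ contains at most $C\int_0^h|F'|/W$ events. The inequality $xe^{-x/2}\le1-e^{-x}$, together with (8) and (19), gives
$$|F'(t)|\le\frac{\gamma(t)}t\|S(t/2)f\|\le Ct^{-3/4}\min\{R,t^{-1/2}\}\,W(t).$$
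The integral is therefore $O(\sqrt R)$. By property 1 of Theorem 1, the number of events in $(h,T]$ is bounded independently of $R$.

*Lower bound on the count.* Assume $J_1\ne0$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(0)\ne0$ and $\|\psi'\|_{L^2(\mathbb R)}^2=\xi$. Take
$$f=\varphi',\qquad \varphi(x)=\sqrt{RM(0)}\,\psi(R(x-x_1)).$$
For large $R$, (19) holds and $\|\varphi\|\le C\sqrt{M(0)}$. Integration by parts gives $|F(0)|\ge c\sqrt{RM(0)}$. By (8) and (9), both $W(h)$ and $|F(h)|$ are at most $C\sqrt{M(0)}$. Lemma 2 and (14) then force at least $c\sqrt R$ events in $(0,h]$. ∎

### D. Proof of Theorem 3

*Property 1.* Here $o(1)$ refers to $h\to0$, uniformly over the stated gains, initial conditions and starting times.

Suppose $t_{j+n+1}-t_j\le h$, and put $s=t_j$ and $f=u[s]$. By (11), $\|f\|^2\le C_RM(s)$. Thus (8) and Lemma 2 give, for $0\le r\le h$,
$$M(s+r)=(1+o(1))M(s),\qquad U_{NO}(s+r)=\langle\hat K,S(r)f\rangle+o(1)\sqrt{M(s)}.$$
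Sum (13) over the $n+1$ gaps, and bound the total variation mode by mode:
$$\begin{aligned}(n+1-o(1))\sqrt{\xi M(s)}&\le\sum_i|\hat K_i||f_i|(1-e^{-\mu_ih})\\&\le\|(I-S(h))K\|\|f\|+\iota\|(I-S(h))f\|.\end{aligned}$$
The first term on the right is $o(1)\sqrt{M(s)}$. For the second, distinguish two cases.

- If $s\le\sqrt h$, then (10), (12) and (19) give $\|(I-S(h))f\|\le\|f\|\le(R+o(1))\sqrt{\xi M(s)}$.
- If $s>\sqrt h$, then (12) gives $f=S(\sqrt h)u[s-\sqrt h]+o(1)\sqrt{M(s)}$. Since $\|(I-S(h))S(\sqrt h)\|\le\sqrt h$, (10) and (11) give $\|(I-S(h))f\|=o(1)\sqrt{M(s)}$.

In both cases $n+1\le\iota R+o(1)$, which is false for small $h$.

For the converse, let $e_N$ be any sequence with $\|e_N\|\to\iota$ that converges weakly to zero, for example $e_N=\iota\phi_N$. Take $\hat K=K+e_N$, and let $u[0]$ be a positive multiple of $e_N$ with equality in (19). Since $S(h)$ is compact, for each fixed $h$,
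$$\langle\hat K,(I-S(h))u[0]\rangle\to\iota R\sqrt{\xi M(0)}\qquad(N\to\infty).$$
Fix $h$ small and then take $N$ large. By (8), (12) and (14), the number $n'$ of events in $(0,h]$ satisfies $n'+1\ge\iota R-o(1)>n$. Hence $t_n\le h$.

*Property 2.* For this family, Lemma 4 and the triangle inequality give $\omega_0^2\le2\varepsilon\iota^2/\kappa_1$.

For the reverse inequality, fix a nonzero $\chi\in C_c^\infty(0,1)$ and set
$$\varphi=\chi\sin Nx,\qquad f=\varphi',\qquad e=\iota f/\|f\|_1,\qquad t=1/N.$$
As $N\to\infty$, we have $\|f\|\sim N\|\varphi\|$ and $\|f\|_1\sim N^2\|\varphi\|$. Thus $\langle e,f\rangle\sim\iota\|\varphi\|$ and $\|e\|=O(1/N)$. By (9) and (8),
$$\Gamma_t(f)\le\Big(\frac{\kappa_1}{2\varepsilon}+o(1)\Big)\|\varphi\|^2,\qquad \langle e,S(t)f\rangle=O(N^{-1/2})\|\varphi\|.$$
Since $\omega_K(t)\to0$, it follows that $\omega_0^2=2\varepsilon\iota^2/\kappa_1$. Lemma 3 completes the proof. ∎

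### E. Proof of Theorem 4

Following the gain-only approach of [8], we use the exact transformation $w=u-\int_0^xk(x,y)u(y)\,dy$. It is invertible with a bounded inverse kernel [1], and it gives
$$w_t=\varepsilon w_{xx},\qquad w_x(0,t)=0,\qquad w_x(1,t)+\wp w(1,t)=\langle\hat K-K,u\rangle-d.$$
Put $\mathcal E=\|w_x\|^2+\wp w(1)^2$. Choose positive constants $\nu,L,C_0$, independent of $\hat K$, such that
$$\nu\|w\|^2\le\mathcal E,\qquad \|u\|\le L\|w\|,\qquad Q(u)\le C_0\mathcal E.$$
Set $\iota^*=\sqrt{\wp\nu}/(2L)$ and $\lambda_d^*=8C_0/\wp$. Then
$$|w(1)\langle\hat K-K,u\rangle|\le\mathcal E/2,\qquad |w(1)d|\le\mathcal E/4+d^2/\wp.$$
The continuous function $V=4C_0\|w\|^2/\varepsilon+M$ therefore satisfies
$$\dot V\le-C_0\mathcal E-\eta M\le-\sigma V,\qquad \sigma=\min\{\eta,\varepsilon\nu/4\}.$$
This gives the decay estimate. The dwell time follows from Theorem 3 with $R=(\xi\vartheta)^{-1/2}$, since $\iota R<1$. ∎

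## VI. EXAMPLES

**ReLU kernels.** With a ReLU trunk network, $\hat k$ is continuous and piecewise affine. Its gain is a Lipschitz function plus the step function $\hat k_x(1,\cdot)$. Unless that step function is constant, no choice of trigger parameters gives a uniform dwell time, and Theorem 2 applies. Doubling a large amplitude bound then divides the shortest inter-event time by about sixteen.

This does not contradict [1], whose tuning presupposes two derivatives. A ReLU network that outputs the gain directly, as in the gain-only approach, gives a Lipschitz gain and always has a uniform dwell time.

**The accuracy measure of [1].** Take
$$\hat k=k+\frac{\sqrt2\,\iota}{N}\sin N(x-y).$$
The error measure in [1, Lemma 1] is at most $\sqrt2\,\iota(1+\|\lambda\|_\infty)/N$, which tends to zero. The gain errors converge weakly to zero, but their norms tend to $\iota$, and $\iota$ is arbitrary.

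The proof of Theorem 3 applies to this sequence. For fixed trigger parameters and fixed $R$, kernels that are arbitrarily accurate in that measure can therefore cause arbitrarily many events in an arbitrarily short time. The design in [1] has to retune the trigger for each such kernel.

The simulation in [1] uses $\varepsilon=1$, $\xi=55$, $\kappa_1=5.5\times10^4$, $M(0)=5$ and $\|u[0]\|^2=1/2$. For these values, the thresholds of Theorem 3 are $\sqrt{550}\approx23.5$ in $L^2$ and about $1230$ in the norm $\|\cdot\|_1$.

**Layered rods with the exact kernel.** Let $\lambda$ be piecewise $C^1$. Extend $k$ evenly in $y$ and write $k(x,y)=Z(a,b)$, with $a=(x+y)/2$ and $b=(x-y)/2$. Then (2) becomes
$$Z(a,b)=-\frac1{2\varepsilon}\Big(\int_0^a\lambda+\int_0^b\lambda\Big)+\frac1\varepsilon\int_0^a\!\!\int_0^b\lambda(|a'-b'|)Z(a',b')\,db'\,da'.$$
Successive approximation gives a bounded solution, which the equation shows to be Lipschitz. Furthermore,
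$$Z_a=-\frac{\lambda(a)}{2\varepsilon}+\frac1\varepsilon\int_{a-b}^a\lambda(|r|)Z(a,a-r)\,dr,$$
and the integral is Lipschitz. The same holds for $Z_b$ by symmetry. Since $k_x=(Z_a+Z_b)/2$, the function
$$K(y)+\frac1{4\varepsilon}\Big[\lambda\Big(\frac{1+y}2\Big)+\lambda\Big(\frac{1-y}2\Big)\Big]$$
is Lipschitz.

By Theorem 1, the exact gain has a uniform dwell time if and only if $\lambda(x)+\lambda(1-x)$ has no jump. For a rod with a single jump in $\lambda$, this happens exactly when the interface is at the midpoint. For any other position, every $H^1$ approximation of the gain has a uniform dwell time, although the exact gain has none.

## VII. CONCLUSION

For the plant (1), the uniform dwell time of the dynamic trigger is governed by one derivative of the gain. Rougher gains cause an initial burst of events but no Zeno behavior. An $H^1$ learning error is absorbed by choosing $\kappa_1>2\varepsilon\iota^2/\xi$, and an $L^2$ error by choosing $M(0)>\iota^2\|u[0]\|^2/\xi$. Neither constant can be lowered.

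We have not settled the cases of equality in Theorem 3. When the trigger has boundary sensors, the gains between $H^1$ and (18) are described only through the criterion of Lemma 3.
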